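# Exact projections and size bounds for hop-indexed formulations of the Steiner tree problem with hop constraints

Claude

*Autonomous unpublished manuscript*

Fortz, Gouveia and Moura proved that the linear programming (LP) relaxation of a hop-indexed arc model projects into that of a hop-indexed node model, and that the inclusion can be strict. We strengthen both statements. First, we describe the projection exactly, for every graph and every hop limit $H\ge2$.

Second, we show that the loss of strength cannot be avoided. Consider complete graphs with $n+1$ nodes, all required, and $3\le H\le n/2$. Every cost-independent formulation of polynomial size with $O(nH)$ additional variables, whatever their meaning, loses a factor $\Omega(\sqrt{n/H}/\log n)$ for some nonnegative costs on which the arc model is exact. For fixed $H\ge3$ and $3nH\le p\le n^2/\ln n$, matching the arc model with $p$ additional variables takes $2^{\Theta(n^2/p)}$ inequalities.

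We also describe the projection of the strong arc model for $H=3$. For $H\ge4$, this projection, and that of any valid strengthening, can require exponentially large coefficients.

**KEYWORDS** hop-constrained tree, hop-indexed model, projection, extended formulation, linear programming relaxation

Let $G=(N_0,A)$ be a directed graph on $N_0=\{0,1,\dots,n\}$ with arc costs $c\ge0$. Let $R\ni0$ be a set of required nodes and let $H\ge2$ be an integer. A *feasible tree* is an arborescence rooted at 0 that contains $R$ and has depth at most $H$. The hop-constrained Steiner tree problem asks for a feasible tree of minimum cost.

Arc-based models, such as those of Gouveia [7] and Gouveia *et al.* [8], record the position of every arc and use about $|A|H$ additional variables. Node-based models record only the depths of nodes and use $O(nH)$. They include the Miller-Tucker-Zemlin model [6], the assignment models of Sinnl and Ljubić [15] and the partial-ordering model of Jabrayilov and Mutzel [12]. Jabrayilov [11] showed that the partial-ordering model gives better bounds than the basic assignment model.

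The closest work is that of Fortz, Gouveia and Moura [3]. Their main result (Proposition 5) is that the relaxation of the arc model $AH$ implies that of the generalized node model $gBNH$, sometimes strictly. They ask which node inequalities follow from the strong arc model $sAH$ and from layered graph cuts, and how other node-based models compare.

Proposition 2 below turns their inclusion into an equality by supplying all the missing inequalities. Propositions 3 and 4 treat the stronger arc models. Propositions 5–7 replace their example of strictness by bounds that hold for whole classes of formulations. Hajiaghayi and Yun [9] recently proved size lower bounds for formulations that approximate the integer optimum of the directed Steiner tree problem. Our bounds have a different purpose: they separate models of polynomial size from one another.

We write $N_1=N_0\setminus\{0\}$, $H_1=\{1,\dots,H\}$, $H_2=\{2,\dots,H\}$ and $N^-_j=\{i\in N_1:(i,j)\in A\}$. There are no loops and no arcs into the root, and variables of missing arcs are read as zero. The optimal value of the relaxation of a model for costs $c$ is denoted by $LP(Model,c)$.

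## 1 | NODE-BASED MODELS

### 1.1 | Inequalities for one arc

The binary variables $x_{ij}$ and $y_j$ select arcs and nodes, and $v_j^h=1$ means that node $j$ has depth $h$. In relaxations, all variables range over $[0,1]$. The basic constraints are

$$\sum_{i}x_{ij}=y_j,\qquad \sum_{h\in H_1}v_j^h=y_j,\qquad v_j^1=x_{0j}\qquad j\in N_1,\tag{1}$$

$$y_j=1\qquad j\in R\setminus\{0\}.\tag{2}$$

Let $P$ be the convex hull of the vectors $(x,y,v)$ of feasible trees. An inequality is *valid* if it holds on $P$. The model $gBNH$ consists of (1), (2) and the inequalities of Sinnl and Ljubić [15]

$$x_{ij}\le\sum_{h\in S}v_j^h+\sum_{h\in H_2\setminus S}v_i^{h-1}\qquad j\in N_1,\ i\in N_j^-,\ S\subseteq H_2.\tag{3}$$

In [3] they are written in an equivalent backward form. They are accompanied there by $v_i^H+x_{ij}\le1$, which follows from the case $S=\emptyset$. For a given arc, (3) amounts to $x_{ij}\le\sum_{h\in H_2}\min\{v_i^{h-1},v_j^h\}$.

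### 1.2 | Inequalities for several arcs

Inequalities (3) allow every arc entering $j$ to use the whole of $v_j^h$. The following *star inequalities* make these arcs share it:

$$\sum_{i\in I}x_{ij}\le\sum_{h\in S}v_j^h+\sum_{h\in H_2\setminus S}\ \sum_{i\in I}v_i^{h-1}\qquad j\in N_1,\ I\subseteq N_j^-,\ S\subseteq H_2.\tag{4}$$

**Proposition 1** *Inequalities (4) are valid.*

**Proof** For a feasible tree, the left-hand side is 0 or 1. If it is 1, then $j$ has some depth $h\in H_2$ and a parent $i\in I$ of depth $h-1$. One of $v_j^h$ and $v_i^{h-1}$ appears on the right-hand side. □

The case $|I|=1$ is (3). By (1), the case $S=H_2\setminus\{h\}$ amounts to $v_j^h\le\sum_{i\in N_j^-}\min\{x_{ij},v_i^{h-1}\}$, which gives the node-arc-cut inequalities of [15].

These two known families do not imply (4). Take $H=4$, $n=6$, $y=1$ and the nonzero values

$$x_{01}=x_{12}=x_{23}=x_{24}=1,\quad x_{05}=x_{15}=\tfrac12,\quad x_{36}=x_{46}=x_{56}=\tfrac13,$$

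$$v_1^1=v_2^2=v_3^3=v_4^3=1,\quad v_5^1=v_5^2=\tfrac12,\quad v_6^2=v_6^3=v_6^4=\tfrac13.$$

Both families are satisfied, but (4) with $j=6$, $I=\{3,4\}$ and $S=\{4\}$ reads $\frac23\le\frac13$.

## 2 | ARC-BASED MODELS

The binary variable $z_{ij}^h$ indicates that arc $(i,j)$ is used and that $j$ has depth $h$. We set $z_{0j}^h=0$ for $h\ge2$ and $z_{ij}^1=0$ for $i\ne0$. The model $AH$ of [7, 3] consists of (1), (2) and

$$\sum_{h\in H_1}z_{ij}^h=x_{ij}\quad (i,j)\in A,\qquad\qquad\sum_iz_{ij}^h=v_j^h\quad j\in N_1,\ h\in H_1,\tag{5}$$

$$z_{ij}^h\le v_i^{h-1}\qquad j\in N_1,\ i\in N_j^-,\ h\in H_2.\tag{6}$$

Here the variables $v$ only abbreviate sums of arc variables; this version is called $AH+$ in [3]. The strong model $sAH$ replaces (6) by

$$z_{ij}^h+z_{ji}^{h-1}\le v_i^{h-1}\qquad j\in N_1,\ i\in N_j^-,\ h\in H_2.\tag{7}$$

For a missing arc $(i,j)$, inequality (7) follows from (5), so we may impose it for all distinct $i,j\in N_1$.

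We denote by $\Pi(AH)$ and $\Pi(sAH)$ the projections of the two relaxations onto $(x,y,v)$. Then $P\subseteq\Pi(sAH)\subseteq\Pi(AH)$.

## 3 | RELATIONS BETWEEN THE MODELS

### 3.1 | The projection of the arc model

Our first main result contains the inclusion of [3] as the case $|I|=1$ of one of its two directions. The proof is a supply-demand argument in the manner of Gale [4]. See [14] for related projection results in vehicle routing.

**Proposition 2** *For every $G$, $R$ and $H\ge2$, the set $\Pi(AH)$ is described by (1), (2), (4) and the bounds $0\le x,y,v\le1$. Given the other constraints, inequalities (4) can be separated by $n$ minimum cut computations in networks with at most $n+H$ nodes.*

**Proof** Let $(x,y,v)$ satisfy (1), (2) and the bounds. The values $z_{0j}^1=x_{0j}=v_j^1$ are forced. The remaining constraints on $z$ split into one system for each head $j$.

For a given $j$, build a network with a source, a sink, one node for each $i\in N_j^-$ and one node for each $h\in H_2$. Give capacity $x_{ij}$ to the arc from the source to $i$, capacity $v_i^{h-1}$ to the arc from $i$ to $h$, and capacity $v_j^h$ to the arc from $h$ to the sink. By (1), the source arcs have total capacity $y_j-x_{0j}$, and so do the sink arcs. Reading $z_{ij}^h$ as the flow from $i$ to $h$, the nonnegative solutions of (5) and (6) for $j$ are exactly the flows of value $y_j-x_{0j}$.

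The cut whose source side consists of the source, $I\subseteq N_j^-$ and $S\subseteq H_2$ has capacity

$$y_j-x_{0j}-\sum_{i\in I}x_{ij}+\sum_{h\in H_2\setminus S}\sum_{i\in I}v_i^{h-1}+\sum_{h\in S}v_j^h.$$

By the max-flow min-cut theorem, the required flow exists if and only if (4) holds for all $I$ and $S$. If it does not exist, a minimum cut gives a violated inequality. □

### 3.2 | The strong arc model with three hops

Constraints (7) couple different heads, so the decomposition above no longer applies. For $H=3$ we decompose by pairs of nodes instead. For distinct $i,j\in N_1$, let

$$U_{ij}=\min\{x_{ij},\,v_i^1,\,v_j^2,\,v_j^1+v_j^2-x_{ji}\},$$

$$W_{ij}=\min\{x_{ij},\,v_i^1,\,v_j^2-x_{ji}\},\qquad L_{ij}=\max\{0,\,x_{ij}-v_i^2\}.$$

**Proposition 3** *For $H=3$, the set $\Pi(sAH)$ is described by (1), (2), the bounds, the inequalities*

$$x_{ij}\le v_i^1+v_i^2,\qquad x_{ij}+x_{ji}\le v_i^2+v_j^2,\tag{8}$$

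*and, for all disjoint $S,T\subseteq N_1$,*

$$\sum_{j\in S}v_j^2-\sum_{j\in T}v_j^2\le\sum_{j\in S,\,i\notin T}U_{ij}+\sum_{j\in S,\,i\in T}W_{ij}-\sum_{j\in T,\,i\notin S}L_{ij}.\tag{9}$$

*Here $i$ and $j$ range over distinct nodes of $N_1$.*

Choosing one term in each minimum and maximum expands (9) into linear inequalities with integer coefficients of absolute value at most $2n$.

**Proof** Put $w_{ij}=z_{ij}^2$, so that $z_{ij}^3=x_{ij}-w_{ij}$. Let $a_{ij}=\min\{x_{ij},v_i^1\}$ and $b_{ij}=v_j^2-x_{ji}$. Given (1), the constraints on $z$ become $\sum_iw_{ij}=v_j^2$ for all $j\in N_1$, together with

$$0\le w_{ij}\le a_{ij},\qquad w_{ij}-w_{ji}\le b_{ij}.\tag{10}$$

For each pair $\{i,j\}$, (10) is a system of difference constraints on the three quantities $0,w_{ij},w_{ji}$. It is solvable exactly when it has no negative cycle, that is, when $b_{ij}+b_{ji}$, $a_{ij}+b_{ji}$ and $a_{ji}+b_{ij}$ are nonnegative. This is (8).

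Assume (8), and consider the polygon of solutions $(w_{ij},w_{ji})$. Shortest paths in the system give

$$\max w_{ij}=\min\{a_{ij},a_{ji}+b_{ij}\}=U_{ij},\qquad\min w_{ij}=\max\{0,-b_{ji}\}=L_{ij},$$

$$\max(w_{ij}-w_{ji})=\min\{a_{ij},b_{ij}\}=W_{ij}.$$

The polygon is closed under componentwise maximum and minimum. Hence it contains $(U_{ij},U_{ji})$ and $(L_{ij},L_{ji})$.

For $\sigma\in\mathbb R^{N_1}$, let $f_{ij}(\sigma)$ be the maximum of $\sigma_jw_{ij}+\sigma_iw_{ji}$ over the polygon. By the separation theorem, (10) and the equations $\sum_iw_{ij}=v_j^2$ have a common solution if and only if

$$\sum_j\sigma_jv_j^2\le\sum_{\{i,j\}}f_{ij}(\sigma)\qquad\text{for all }\sigma.\tag{11}$$

When $\sigma$ equals 1 on $S$, $-1$ on $T$ and 0 elsewhere, this is (9). It remains to show that such vectors suffice.

The edges of each polygon are parallel to $(1,0)$, $(0,1)$ or $(1,1)$. So $f_{ij}$ is linear on each closed sector cut out by the lines $\sigma_i=0$, $\sigma_j=0$ and $\sigma_i+\sigma_j=0$. For $\theta>0$, let $\sigma_i^\theta$ be the sign of $\sigma_i$ if $|\sigma_i|>\theta$, and 0 otherwise. This operation is odd and nondecreasing, so it maps each closed sector into itself. Since $\sigma=\int_0^\infty\sigma^\theta d\theta$, we get $f_{ij}(\sigma)=\int_0^\infty f_{ij}(\sigma^\theta)\,d\theta$. Integrating (9) now yields (11). □

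### 3.3 | The strong arc model with four or more hops

With one more hop, the projection encodes arbitrary systems of linear inequalities. This is a universality result in the spirit of De Loera and Onn [2]. The random branching in its proof follows Garg *et al.* [5].

**Proposition 4** *Let $H\ge4$, and let $M$ be an integer matrix with $\nu$ rows and no zero row or column. There are a complete graph with $n=O(\sum_{l,k}|M_{lk}|)$, nodes $b_1,\dots,b_\nu$ and a point $X=(x,y,v)$ with the following property. Let $X(u)$ arise from $X$ by adding $u_l$ to $v_{b_l}^3$ and subtracting $u_l$ from $v_{b_l}^4$, for each $l$. Then, for every $R$ and all $u\in\mathbb R^\nu$ sufficiently close to 0,*

$$X(u)\in P\iff X(u)\in\Pi(sAH)\iff M\tau\ge u\text{ has a solution }\tau.$$

**Proof** *The support.* We build an undirected graph $\Gamma$ with four kinds of nodes. Each node $i$ has a set $\Delta(i)$ of allowed depths.

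| kind | cell | first link | second link | gate |
|---|---|---|---|---|
| $\Delta$ | $\{1,2,3,4\}$ | $\{2,3\}$ | $\{1,2,4\}$ | $\{1,3,4\}$ |

For column $k$, let $\mu_k=\sum_l|M_{lk}|$. Take a cycle of length $8\mu_k$, called a *ring*, on which cells alternate with links and the two kinds of link alternate with each other. Number its cells consecutively from 1, split them into $\mu_k$ groups of four consecutive cells, and assign $|M_{lk}|$ groups to row $l$.

Create gates $b_1,\dots,b_\nu$. In each group assigned to row $l$, join $b_l$ to the first cell if $M_{lk}>0$ and to the second cell if $M_{lk}<0$. Give every other cell a pendant gate of its own.

Each cell now has one neighbour of each of the other three kinds. Two cells of a ring that are joined to gates among $b_1,\dots,b_\nu$ are at least six edges apart along the ring. Hence every cycle of $\Gamma$ has at least eight edges. The node set $N_0$ consists of the nodes of $\Gamma$ and four more nodes $p_0=0,p_1,p_2,p_3$.

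*The point.* Call a triple $(i,j,h)$ *live* if $ij$ is an edge of $\Gamma$, $h-1\in\Delta(i)$ and $h\in\Delta(j)$. *Mark* the live triples $(i,j,3)$ in which $i$ is a link or $j$ is one of $b_1,\dots,b_\nu$.

We define a vector $\bar z$. The arcs $(p_{h-1},p_h)$ get value 1 in position $h$. For $i\in\Gamma$ and $h\in\Delta(i)$, the *seed arc* $(p_{h-1},i)$ gets a value $\eta>0$ in position $h$. For a live triple, put

$$s_{ij}^h(z)=\eta+\sum_{k\in\Gamma,\ k\ne j}z_{ki}^{h-1}.$$

In increasing order of $h$, set $\bar z_{ij}^h=s_{ij}^h(\bar z)$ on marked triples and $\bar z_{ij}^h=s_{ij}^h(\bar z)/2$ on the other live triples. All remaining values are zero.

The values entering nodes of $\Gamma$ are proportional to $\eta$. Choose $\eta$ so that the seed values sum to at most 1 and at most one unit enters each node. Finally, for each $i\in\Gamma$, raise the seed arc in position $\max\Delta(i)$ until exactly one unit enters $i$. Let $X$ be given by (5) and $y=1$.

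Since $\max\Delta(i)\ge3$, the last step leaves $v_i^2$ unchanged. Therefore (7) is tight at $\bar z$ on every marked triple.

*From $\Pi(sAH)$ to the system.* Let $z$ extend $X(u)$ to a solution of the relaxation of $sAH$, and put $\delta=z-\bar z$. By (5) and (6), $\delta$ vanishes outside the live triples. Moreover, $\sum_h\delta_{ij}^h=0$ for each arc. Also $\sum_i\delta_{ij}^h=0$, except that for $j=b_l$ this sum is $u_l$ when $h=3$ and $-u_l$ when $h=4$.

Write $\delta_{ij}=(\delta_{ij}^2,\delta_{ij}^3,\delta_{ij}^4)$. Let $j$ be a cell with first link $f$, second link $g$ and gate $b$. The equations for the six incident arcs and for node $j$ say precisely that, for some numbers $t_j,\alpha_j,\gamma_j,\beta_j$,

$$\begin{aligned}\delta_{fj}&=(0,t_j,-t_j),&\delta_{gj}&=(t_j,-t_j,0),&\delta_{bj}&=(-t_j,0,t_j),\\ \delta_{jf}&=(\alpha_j,-\alpha_j,0),&\delta_{jg}&=(\gamma_j,0,-\gamma_j),&\delta_{jb}&=(0,\beta_j,-\beta_j).\end{aligned}\tag{12}$$

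On the marked triples, (7) becomes

$$t_j+\alpha_j\le0,\qquad\gamma_j\le t_j,\qquad\beta_j\le t_j\ \text{ if }b\in\{b_1,\dots,b_\nu\}.\tag{13}$$

At a first link between cells $j$ and $j'$ we have $\alpha_j+\alpha_{j'}=0$, so $t_j+t_{j'}\le0$. At a second link we have $\gamma_j+\gamma_{j'}=0$, so $t_j+t_{j'}\ge0$. The links of either kind pair up all cells of a ring. Summing over the ring shows that all these inequalities are equalities.

Thus, on ring $k$, $t_j$ equals some $\tau_k$ on odd cells and $-\tau_k$ on even cells. Summing over the neighbours of $b_l$ gives $u_l=\sum\beta_j\le\sum t_j=(M\tau)_l$.

*From the system to $P$.* Suppose that $M\tau\ge u$ is solvable. A minimal face of its solution set is the solution set of a subsystem of equations $M'\tau=u'$. So there is a solution with $\|\tau\|\le\kappa\|u\|$, where $\kappa$ depends only on $M$.

Define $t$ from $\tau$ as above, and put $\alpha_j=-t_j$ and $\gamma_j=t_j$. Put $\beta_j=0$ next to pendant gates, and $\beta_j=t_j-((M\tau)_l-u_l)/\deg(b_l)$ next to $b_l$. Define $\delta$ by (12) and let $z=\bar z+\delta$. Then $z$ satisfies (5) for $X(u)$. For small $u$, we have $0<z_{ij}^h\le s_{ij}^h(z)$ on all live triples. Indeed, the upper bound on marked triples is (13), and the other inequalities are strict at $\bar z$.

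Now grow a random tree from the path $p_0p_1p_2p_3$. Select at most one seed arc, each with probability $\eta$. Whenever a node $i\in\Gamma$ is reached at depth $h-1$, consider each neighbour $j$ other than its parent for which $(i,j,h)$ is live. Make $j$ a child of $i$ with probability $z_{ij}^h/s_{ij}^h(z)$.

The walks followed in $\Gamma$ start at a single node, have at most three edges and never backtrack. Since cycles have at least eight edges, no node is reached twice. By induction on $h$, node $i$ is reached at depth $h-1$ from a parent other than $j$ with probability $s_{ij}^h(z)$. Hence arc $(i,j)$ is used in position $h$ with probability $z_{ij}^h$.

Attach each unreached node $i$ by its seed arc in position $\max\Delta(i)$. The probability of this event equals the amount by which that arc was raised. We obtain a random spanning tree of depth at most 4 with expected vector $X(u)$. Thus $X(u)\in P\subseteq\Pi(sAH)$. □

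**Corollary 1** *Let $H\ge4$ and $\nu\ge2$. For any positive integers $a_1,\dots,a_\nu$, there is a complete graph with the following property. Every linear description of every polyhedron $Q$ with $P\subseteq Q\subseteq\Pi(sAH)$ contains an inequality in which the differences between the coefficients of $v_{b_l}^3$ and $v_{b_l}^4$ form a nonzero multiple of $(a_1,\dots,a_\nu)$. Moreover, for infinitely many $n$, every integer description of such a $Q$ has a coefficient of absolute value $2^{\Omega(n)}$.*

**Proof** Let $M$ have the columns $a_{l+1}e_l-a_le_{l+1}$, $1\le l<\nu$. Its left kernel is spanned by $a$. By Farkas' lemma, $M\tau\ge u$ is solvable exactly when $a^\top u\le0$. So $\{u:X(u)\in Q\}$ coincides near 0 with this half-space, and some inequality of the description must define its boundary.

For $a_l=2^{l-1}$, use the columns $2e_l-e_{l+1}$ instead. Then $n=O(\nu)$, and some integer coefficient has absolute value at least $2^{\nu-2}$. □

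In particular, the corollary applies to the projection of $sAH$ strengthened by the layered graph cuts of [8].

## 4 | SIZE AND STRENGTH OF THE MODELS

Throughout this section, $G$ is complete, $R=N_0$, $H\ge3$ and

$$q=4\left\lfloor\frac{n-H+2}{16}\right\rfloor\ge8.$$

We use the following case of Hoeffding's inequality [10]. If $k$ elements are drawn uniformly from a set of size $q$, with or without replacement, then more than $k/2$ of them lie in a given subset of size $q/4$ with probability at most $e^{-k/8}$.

Take a path of $H-3$ arcs from 0 to a node $r$, so that $r=0$ if $H=3$. Outside this path, take a node $d$, a set $F$ of $q$ *facilities*, $q$ *clients*, and two *relays* $t',t''$ for each client $t$. This uses $H-2+4q\le n$ nodes besides the root.

The *fixed arcs* are the arcs of the path, the arc $(r,d)$, and the arcs from 0 to all unused nodes. A *standard tree* contains the fixed arcs and is completed as follows.

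- Each facility is *open*, with parent $r$ and depth $H-2$, or *closed*, with parent $d$ and depth $H-1$.
- The parent of each relay is a facility.
- The parent of each client is the root, or one of its own relays whose parent is open.

Standard trees are feasible. For a client $t$ and a nonempty set $U\subseteq F$, let $A(t,U)$ consist of all arcs of standard trees except those from $F\setminus U$ to $t'$ and $t''$.

The *test cost* $c^{t,U}$ is 1 on $(0,t)$, 2 on $(r,i)$ for $i\in U$, and 0 on the rest of $A(t,U)$. It has a sufficiently large finite value on all other arcs.

**Lemma 1** *For every test cost $c$, both $LP(AH,c)$ and the integer optimum equal 1.*

**Proof** Closing all facilities, attaching all relays to $U$ and attaching all clients to the root gives a tree of cost 1.

Consider a solution of the relaxation supported on $A(t,U)$. By (5) and (6), $z_{ij}^h>0$ requires a walk of exactly $h$ arcs in $A(t,U)$ that starts at 0 and ends with $(i,j)$. Hence $v_i^{H-2}\le x_{ri}$ for $i\in F$, and $v_{t'}^h=0$ for $h<H-1$. It follows that

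$$x_{t't}\le v_{t'}^{H-1}\le\sum_{i\in U}v_i^{H-2}\le\sum_{i\in U}x_{ri},$$

and likewise for $t''$. The cost is therefore at least $x_{0t}+x_{t't}+x_{t''t}=1$.

The relaxation is a polytope and has finitely many vertices. Those not supported on $A(t,U)$ also cost at least 1 once the other arcs are expensive enough. □

### 4.1 | Models with the same variables

The first bound uses the hiding set argument of Kaibel and Weltge [13], applied here to fractional points.

**Proposition 5** *Add to $gBNH$ any inequalities in $(x,y)$ that hold for all spanning arborescences rooted at 0, such as the directed cuts. Add also any fewer than $e^{q/32}$ valid inequalities in $(x,y,v)$. For some test cost, the resulting LP bound is 0.*

**Proof** Fix a client $t$ and a facility $i_0$. For $U\subseteq F$ with $|U|=q/4$, take the standard tree whose closed set is $U$, with all relays attached to $i_0$ and all clients attached to the root. Obtain a point $X_U$ by replacing the entering arcs and depths of $t,t',t''$ with

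$$x_{it'}=x_{it''}=\frac1{|U|}\quad(i\in U),\qquad x_{t't}=x_{t''t}=\frac12,$$

$$v_{t'}^{H-1}=v_{t'}^H=v_{t''}^{H-1}=v_{t''}^H=\frac12,\qquad v_t^H=1.$$

This point satisfies (1)–(3), because $|U|\ge2$. Its arc vector is an average of spanning arborescences of depth $H+1$. Its cost under $c^{t,U}$ is 0.

We claim that $(X_U+X_V)/2\in P$ whenever $\beta=|U\cap V|/|U|\le\frac12$. Start from the standard tree for $U$. Choose one of $t',t''$ uniformly as the parent of $t$, and attach it to a uniform facility of $V\setminus U$, which is open. Attach the other relay to a closed facility, chosen uniformly in $U\cap V$ with probability $2\beta$ and uniformly in $U\setminus V$ otherwise.

Mix this random tree equally with the one obtained by exchanging $U$ and $V$. A facility of $U\cap V$ receives on average $2/|U|$ of the two relays. Any other facility of $U\cup V$ receives

$$\frac12\cdot\frac{1+(1-2\beta)}{(1-\beta)|U|}=\frac1{|U|}.$$

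The two relays are treated symmetrically, and each has depth $H-1$ or $H$ with equal probability. All other coordinates clearly agree with the midpoint, which proves the claim.

A given $U$ has $\beta>\frac12$ with at most a fraction $e^{-q/32}$ of the sets $V$. A greedy choice thus gives at least $e^{q/32}$ sets with $\beta\le\frac12$ for every two of them. By the claim, a valid inequality cuts off at most one of the corresponding points. So one of these points remains feasible. □

### 4.2 | Models with arbitrary variables

A *formulation with $p$ additional variables and $m\ge1$ inequalities* is a system

$$Cx+Dw\ge b,\qquad w\in\mathbb R^p,$$

such that the arc vector $x$ of every feasible tree extends to a solution. The system does not depend on the costs. Bounds count as inequalities, and an equation counts as two. Nothing is assumed about the coefficients or the meaning of $w$. The following is our second main result.

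**Proposition 6** *Let $\rho\ge1$. If a formulation with $p$ additional variables and $m$ inequalities has LP bound at least $1/\rho$ for every test cost, then*

$$(p+n)\ln(m+1)\ge\frac{q^2}{512\,\rho^2\ln(4\rho)}.\tag{14}$$

**Proof** We construct many fractional points and show that the formulation must have a dual certificate against each. It has few certificates, and each of them serves only a small fraction of the points.

Put

$$\varepsilon=\frac1{4\rho},\qquad\pi=\frac{4\ln(1/\varepsilon)}q,\qquad k=\lfloor\varepsilon/\pi\rfloor.$$

The right-hand side of (14) equals $\varepsilon^2q/(8\pi)$. If $k=0$, it is less than $\varepsilon q/8\le n\ln2$, and (14) holds. Assume $k\ge1$, so that $\pi\le\varepsilon<1$.

*The points.* For each client, draw $k$ facilities uniformly with replacement, all draws being independent. Let $\omega$ be the outcome, and let $\xi_t(i)$ be the fraction of the draws of $t$ that equal $i$. For $s\in\mathbb R^q$, let $x(\omega,s)$ be 1 on the fixed arcs, let

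$$x_{ri}=\pi,\quad x_{di}=1-\pi,\quad x_{it'}=x_{it''}=\xi_t(i),\quad x_{0t}=s_t,\quad x_{t't}=x_{t''t}=\frac{1-s_t}2,$$

and let it be 0 elsewhere. Then $x(\omega,s)=x(\omega,0)+Es$, where the matrix $E$ does not depend on $\omega$. Consider the linear program in the free variables $s$ and $w$

$$\min\Big\{\sum_ts_t:\ CEs+Dw\ge b-Cx(\omega,0)\Big\}.\tag{15}$$

It is feasible, because $x(\omega,\mathbf 1)$ is an average of standard trees.

Let $(s,w)$ be any solution, and let $U$ be the set of facilities drawn for client $t$. The point $x(\omega,s)$ is supported on $A(t,U)$, so the hypothesis gives $s_t+2\pi|U|\ge4\varepsilon$. Since $\pi|U|\le\pi k\le\varepsilon$, we get $s_t\ge2\varepsilon$. The value of (15) is thus at least $2\varepsilon q$.

*The certificates.* The dual of (15) has the feasible region

$$\Lambda=\{\lambda\in\mathbb R^m:\ \lambda\ge0,\ \lambda^\top CE=\mathbf 1^\top,\ \lambda^\top D=0\},$$

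which does not depend on $\omega$. A vertex of $\Lambda$ has at most $p+q$ nonzero entries and is determined by its support. Hence $\Lambda$ has at most $(m+1)^{p+q}$ vertices. By duality, for each $\omega$ some vertex $\lambda$ satisfies

$$\lambda^\top b-\lambda^\top Cx(\omega,0)\ge2\varepsilon q.\tag{16}$$

*The outcomes served by one certificate.* Fix a vertex $\lambda$ and put $\alpha=C^\top\lambda$. Every feasible tree satisfies $\alpha^\top x\ge\lambda^\top b$. Also,

$$\alpha^\top x(\omega,s)=\alpha^\top x(\omega,0)+\sum_ts_t.$$

For a client $t$, let $a_t(i)=\alpha_{it'}+\alpha_{it''}$. Let $F_t$ consist of $q/4$ facilities with the smallest values of $a_t$. Let $i_t\in F_t$ minimize $a_t$, and let $\theta_t$ be the maximum of $a_t$ on $F_t$. These choices depend only on $\lambda$.

Call $t$ *exceptional* for $\omega$ if more than $k/2$ of its draws lie in $F_t$. If $t$ is not exceptional, at least half of its draws have value at least $\theta_t$, and so

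$$\sum_{i\in F}\xi_t(i)a_t(i)\ge\frac{a_t(i_t)+\theta_t}2.\tag{17}$$

For fixed $\omega$, build a random standard tree. Open each facility independently with probability $\pi$, and treat each client $t$ as follows.

- If $t$ is exceptional, attach it to the root and draw the parent of each of its relays from $\xi_t$.
- Otherwise, choose one of its relays by an independent fair coin, and attach the other relay to $i_t$. If $F_t$ contains an open facility, attach the chosen relay to the first such facility and attach $t$ to that relay. If not, attach the chosen relay to $i_t$ and attach $t$ to the root.

The last case has probability $(1-\pi)^{q/4}\le\varepsilon$. Let $s_t=1$ for exceptional clients and $s_t=(1-\pi)^{q/4}$ for the others.

The expected arc vector $\bar x$ of the tree agrees with $x(\omega,s)$, except on arcs entering the relays of non-exceptional clients. For such a client, the fair coin ensures that these arcs contribute at most $(a_t(i_t)+\theta_t)/2$ to $\alpha^\top\bar x$. By (17), this is at most their contribution to $\alpha^\top x(\omega,s)$. Writing $K$ for the number of exceptional clients, we obtain

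$$\lambda^\top b\le\alpha^\top\bar x\le\alpha^\top x(\omega,s)\le\alpha^\top x(\omega,0)+K+\varepsilon q.$$

Thus (16) forces $K\ge\varepsilon q$.

*Counting.* For fixed $\lambda$ and random $\omega$, the clients are exceptional independently, each with probability at most $e^{-k/8}$. So (16) holds with probability at most $2^qe^{-\varepsilon qk/8}$. Every outcome satisfies (16) for some vertex, and therefore

$$(m+1)^{p+q}\,2^q\,e^{-\varepsilon qk/8}\ge1.$$

Taking logarithms and using $k\ge\varepsilon/\pi-1$ gives

$$\frac{\varepsilon^2q}{8\pi}\le(p+q)\ln(m+1)+q\ln2+\frac{\varepsilon q}8\le(p+3q)\ln(m+1).$$

Since $3q\le n$, this proves (14). □

**Corollary 2** *Let $3\le H\le n/2$ and let $n$ be sufficiently large. For every formulation with $O(nH)$ additional variables and $n^{O(1)}$ inequalities, there are costs $c\ge0$ for which $LP(AH,c)$ and the integer optimum equal 1, while the LP bound of the formulation is at most $O(\sqrt{H/n}\,\log n)$.*

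**Proof** Here $q=\Omega(n)$, and the left-hand side of (14) is $O(nH\log n)$. Put $\rho=\gamma\sqrt{n/H}/\ln n$ for a sufficiently small constant $\gamma>0$. If $\rho\ge1$, then (14) fails, so some test cost gives a bound below $1/\rho$. If $\rho<1$, every test cost gives a bound of at most $1<1/\rho$. □

The corollary covers the Miller-Tucker-Zemlin model, the compact assignment models and the partial-ordering model of [11]. It also covers their union, with polynomially many valid inequalities added.

Proposition 2 leads to a matching construction, which interpolates between the node and arc models.

**Proposition 7** *For every integer $1\le\ell\le n$, there is a formulation with at most $3n^2H/\ell$ additional variables and $O(n^22^{\ell+H})$ inequalities whose projection onto $(x,y,v)$ is $\Pi(AH)$.*

**Proof** Partition $N_1$ into $\lceil n/\ell\rceil$ blocks of size at most $\ell$. Keep (1), (2) and the bounds. For each block $B$, each $j\in N_1$ and each $h\in H_2$, introduce a variable $Z_{Bj}^h\ge0$, and require

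$$\sum_BZ_{Bj}^h=v_j^h,\qquad\sum_{h\in H_2}Z_{Bj}^h=\sum_{i\in B}x_{ij}.$$

For each $B$, impose (4) for the sets $I\subseteq B\cap N_j^-$, with $Z_{Bj}^h$ in place of $v_j^h$.

Apply the network argument of Proposition 2 to each pair $(B,j)$. It shows that these inequalities hold exactly when there are values $0\le z_{ij}^h\le v_i^{h-1}$ with $\sum_hz_{ij}^h=x_{ij}$ and $\sum_{i\in B}z_{ij}^h=Z_{Bj}^h$. Together with $z_{0j}^1=x_{0j}$, such values satisfy (5) and (6). Conversely, any nonnegative solution of (5) and (6) defines a feasible $Z$ by summation.

The number of variables $y,v,Z$ is $n+nH+n(H-1)\lceil n/\ell\rceil\le3n^2H/\ell$. Each pair $(B,j)$ contributes at most $2^{\ell+H}$ inequalities (4), and there are $O(n^2H)$ other constraints. □

**Corollary 3** *Fix $H\ge3$, and let $3nH\le p\le n^2/\ln n$. Consider formulations with at most $p$ additional variables whose LP bound is at least $LP(AH,c)$ for all $c\ge0$. As $n\to\infty$, the least number of inequalities in such a formulation is $2^{\Theta(n^2/p)}$.*

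**Proof** The lower bound follows from Lemma 1 and Proposition 6 with $\rho=1$. The upper bound follows from Proposition 7 with $\ell=\lceil3n^2H/p\rceil$, since $\ln n\le n^2/p$. □

## 5 | CONCLUSIONS

The star inequalities account for the entire difference between the relaxations of $gBNH$ and $AH$. A node-based model can therefore attain the bound of $AH$ by minimum cut separation. On complete graphs with all nodes required and fixed $H\ge3$, it cannot do so with a polynomial list of inequalities chosen independently of the costs. Any formulation of polynomial size that attains this bound needs $\Omega(n^2/\log n)$ additional variables, and this order suffices. For $sAH$, the node inequalities have small coefficients when $H=3$, whereas arbitrary positive rational ratios between coefficient differences occur when $H\ge4$.

The lower bounds are worst-case statements. The test costs are neither symmetric nor metric, and we have not evaluated the star inequalities computationally. Two questions remain open. The first is the correct dependence on $H$ in Corollary 3. The second is whether the zero bound of Proposition 5 persists for polynomial-size formulations with $O(nH)$ arbitrary additional variables.
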